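# KUHN-TUCKER ARCS AND LINEAR APPROXIMATION UNDER AN ERROR BOUND: THE EXACT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finitely many constraints $g(x)\le 0$ in $R^n$ are considered at a feasible point where a local error bound holds. No rank or interior point condition is imposed. If $g$ is $C^2$, every velocity and acceleration allowed by the Taylor expansion of the constraints is realized by a $C^2$ feasible arc. Moreover, one local diffeomorphism, tangent to the identity and of class $C^{1,\alpha}$ with $\alpha=(\sqrt5-1)/2$, carries the linearized cone near its vertex into the feasible set. Both orders of smoothness are best possible, the first even for $C^\infty$ constraints and the second even for quadratic constraints. Finally, a Jacobian with nonzero linearized cone guarantees $C^\infty$ arcs, for all $C^\infty$ systems having that Jacobian and an error bound, if and only if its cone of abnormal Fritz John multipliers is simplicial.

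## Introduction

Local duality theory replaces nonlinear constraints by their linear approximation at a point. The replacement can be justified in three increasingly demanding ways:

(i) each solution of the linearized constraints is tangent to the feasible set (Abadie [1]),

(ii) each is the initial velocity of a smooth feasible arc (Kuhn and Tucker [16], and, with twice differentiable arcs, McCormick [19]), and

(iii) one smooth change of variables carries all small solutions into the feasible set.

Under the Mangasarian-Fromovitz condition, the implicit function theorem gives all three. Magnanti [18], who based both local and global duality on linear approximation, obtained (ii) from the Arrow-Hurwicz-Uzawa qualification [4] by bending a ray into a parabola. His global theory turns on a different hypothesis, the stability of the perturbed problem. We determine what stability itself yields in the local theory.

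When stability is required for every Lipschitz objective, it becomes the local error bound, also called metric subregularity. For $C^2$ constraints this bound follows from most qualifications in current use, including the Mangasarian-Fromovitz [22], constant rank and constant positive linear dependence [3], and pseudonormality and quasinormality conditions [7], [20]. See [26] for a recent comparison of regularity conditions.

The error bound is known to give (i). It also gives feasible points with any admissible second order expansion, as shown by Mohammadi, Mordukhovich and Sarabi [21]. That result describes an arc only at its initial point. Arcs of class $C^2$ are available under constant rank assumptions [2], which allow the implicit function theorem to be applied. An error bound, however, permits the feasible set to pinch and reopen infinitely often near the point. To our knowledge, the smoothness attainable in (ii) and (iii) has not been determined in this generality.

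## Summary of Results

Section I gives a test for stability and treats linear inequalities with a moving right hand side. We construct a solution rule that takes $C^2$ curves of consistent right hand sides to $C^2$ curves of solutions.

Section II transfers this rule to stable nonlinear constraints. For $C^2$ constraints, Theorem 2 characterizes the velocities and accelerations of $C^2$ feasible arcs. For analytic constraints the arcs can be chosen analytic. Theorem 3 establishes (iii) with a $C^1$ map for $C^1$ constraints, and with a $C^{1,\alpha}$ map for $C^2$ constraints. The total order $1+\alpha$ is the golden ratio.

Section III shows that these results are sharp. Nine stable constraints of degree at most two in five variables exclude every exponent above $\alpha$. Four stable $C^\infty$ constraints in two variables can exclude any prescribed modulus of continuity for the second derivative of an arc. We also identify exactly the Jacobians for which the latter loss of smoothness can occur.

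Section IV discusses related work and the limits of the results.

## I. Preliminaries

### A. Problem statement and notation

Let $g:R^n\to R^m$ be continuously differentiable and let $F=\{x:g(x)\le0\}$. An equation is entered as two inequalities, and a polyhedral set constraint as a list of linear inequalities. We move the point of interest to the origin and discard inactive constraints, so that $g(0)=0$. Put

$$G=\nabla g(0),\qquad L=\{d:Gd\le0\},\qquad r(x)=Gx-g(x),$$

$$\theta(x)=\max\{0,g_1(x),\dots,g_m(x)\}.$$

Thus $r(0)=0$ and $\nabla r(0)=0$. Multipliers $\pi$ are row vectors, $e$ is a column of ones, and norms are Euclidean. A set of indices used as a subscript selects rows. A map is $C^{1,\beta}$ if its derivative is locally Hölder with exponent $\beta$. In estimates, $C$ is a constant that may change from line to line.

For a matrix $A$, define

$$\Pi(A)=\{\pi\ge0:\pi A=0\},\qquad K(A)=\{b:Ay\le b\text{ has a solution}\}.$$

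The nonzero elements of $\Pi(G)$ are the abnormal Fritz John multipliers, those giving no weight to the objective. A cone is *simplicial* if it is generated by linearly independent vectors; this includes $\{0\}$. We call $A$ *balanced* if $\Pi(A)$ contains a strictly positive vector, or if $A$ has no rows. In that case $\Pi(A)$ spans $\{\pi:\pi A=0\}$.

Three facts from linear programming will be used.

**(LP1)** (Farkas) $b\in K(A)$ if and only if $\pi b\ge0$ for all $\pi\in\Pi(A)$.

**(LP2)** (Tucker [24]) The rows of $A$ split into sets $J$ and $I$ such that $A_J$ is balanced and some $z$ satisfies $A_Jz=0$, $A_Iz\le-e$. Hence every $\pi\in\Pi(A)$ vanishes on $I$, and the cone $\{d:Ad\le0\}$ spans $\ker A_J$.

**(LP3)** (Hoffman [14]) There is a constant $H$ such that, if $b\in K(A)$, $\theta\ge0$ and $Ax\le b+\theta e$, then some $x'$ within $H\theta$ of $x$ satisfies $Ax'\le b$.

We also need a measure of the discontinuity of a derivative. For a locally Lipschitz map $f$ on an open set, let $\operatorname{osc}(f;u)$ be the infimum of the Lipschitz constants of $f-N$, taken over linear maps $N$ and neighborhoods of $u$. This is a finite seminorm in $f$. It vanishes at every $u$ exactly when $f$ is $C^1$. For $\chi$ of class $C^1$ and $k$ scalar and locally Lipschitz, the chain and product rules give

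$$\begin{aligned}\operatorname{osc}(\chi\circ f;u)&\le\|\nabla\chi(f(u))\|\operatorname{osc}(f;u),\\ \operatorname{osc}(kf;u)&\le|k(u)|\operatorname{osc}(f;u)+\|f(u)\|\operatorname{osc}(k;u).\end{aligned}\tag{1}$$

For $C^{1,1}$ functions of one variable put $\operatorname{osc}_2(f;t)=\operatorname{osc}(f';t)$. If $\chi$ is $C^2$, then (1) also holds for $\operatorname{osc}_2$, because the terms of the second derivatives that do not contain $f''$ or $k''$ are continuous.

### B. Stability

We call the constraints *stable* if there is a $\kappa$ such that

$$\operatorname{dist}(x,F)\le\kappa\,\theta(x)\quad\text{for all }x\text{ near }0.\tag{2}$$

To connect this with [18], let $f$ be Lipschitz with a local minimum on $F$ at $0$. Let $v(\theta)$ be its infimum on a small ball about $0$ subject to $g(x)\le\theta e$. Then (2) gives $v(0)-v(\theta)\le M\theta$ for some $M$ and all $\theta\ge0$. Conversely, this inequality for $f=-\operatorname{dist}(\cdot,F)$ is (2).

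The following test is in the spirit of [7] and [12].

**Lemma 1:** The constraints are stable if and only if, for each $\pi\in\Pi(G)$ and $\delta>0$, we have $\pi g(x)\le\delta\theta(x)$ near $0$.

**Proof:** Assume (2) and let $x'$ be a point of $F$ nearest to $x$. Then

$$\pi g(x)\le\pi g(x)-\pi g(x')=\pi[r(x')-r(x)].$$

Since $\nabla r(0)=0$ and $\|x-x'\|\le\kappa\theta(x)$, this is at most $\delta\theta(x)$ near $0$.

Conversely, apply the condition to finitely many generators of $\Pi(G)$. By (LP1), $r(x)+\frac14\theta(x)e\in K(G)$ near $0$. By (LP3), some $x'$ within $H\theta(x)$ of $x$ satisfies $Gx'\le r(x)+\frac14\theta(x)e$. Thus

$$g(x')\le\tfrac14\theta(x)e+r(x)-r(x'),$$

and $\theta(x')\le\frac12\theta(x)$ for $x$ near $0$. If the starting point is close enough to $0$, the step can be repeated indefinitely. The iterates converge to a feasible point within $2H\theta(x)$ of $x$. ///

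**Remark 1:** For $C^1$ constraints, the Arrow-Hurwicz-Uzawa qualification as stated in [18] implies stability. Under it, each $\pi\in\Pi(G)$ is supported on indices $j$ for which $G_jx\le0$ implies $g_j(x)\le0$ near $0$. If $G_j\ne0$, project $x$ on the hyperplane $G_jx=0$ and apply the mean value theorem. This gives $g_j(x)\le\lambda_jG_jx$, where $\lambda_j\to1$ as $x\to0$. If $G_j=0$, take $\lambda_j=1$. Hence $\sum\pi_jg_j(x)/\lambda_j\le0$. Separating the positive and negative terms gives the condition of Lemma 1.

### C. A Linear Case

We use a finite interval form of Glaeser's inequality [13].

**Lemma 2:** Let $p>0$ on $[t-\ell,t+\ell]$, and let $p'$ have Lipschitz constant $H$ there. Then

$$p'(t)^2/p(t)\le2\,(H+|p'(t)|/\ell).$$

**Proof:** Assume $p'(t)\ne0$ and put $s=|p'(t)|/(H+|p'(t)|/\ell)\le\ell$. Moving a distance $s$ downhill gives

$$0\le p(t)-|p'(t)|s+Hs^2/2\le p(t)-|p'(t)|s/2.\quad ///$$

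**Theorem 1:** Let $A$ be a balanced matrix with $m$ rows. Put $K=K(A)$ and $Y=(\ker A)^\perp$. There are a map $S:R^m\to Y$ and a constant $c$ with the following properties.

(a) $S$ is Lipschitz, positively homogeneous of degree one, and $C^\infty$ on $\operatorname{int}K$. It satisfies $AS(b)\le b$ for $b\in K$, and $S(b+Ay)=S(b)+y$ for all $b$ and all $y\in Y$.

(b) If $B$ is a locally Lipschitz map from an open set into $K$, then $\operatorname{osc}(S\circ B;u)\le c\operatorname{osc}(B;u)$.

(c) If $B$ maps $[t-\ell,t+\ell]$ into $\operatorname{int}K$, $B'$ has Lipschitz constant $H$, and $B''(t)$ exists, then
$$\|(S\circ B)''(t)\|\le c\,(H+\|B'(t)\|/\ell).$$

(d) If $B:R\to K$ is $C^{1,1}$, then so is $S\circ B$, and $\operatorname{osc}_2(S\circ B;t)\le c\operatorname{osc}_2(B;t)$.

**Proof:** Let $E(A)$ be the set of unit generators of the extreme rays of $\Pi(A)$. By induction on $m$, we prove (a)-(d) together with

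$$\|\nabla^2S(b)[v,v]\|\le C\sum_{\pi\in E(A)}\frac{(\pi v)^2}{\pi b}\qquad(b\in\operatorname{int}K).\tag{3}$$

For $m=0$ take $S=0$. Now let $m\ge1$.

*Construction.* Let $W$ be the orthogonal complement of the range of $A$, and let $Q$ be the orthogonal projection on $W$. Then $QK=K\cap W$. The transposes of the vectors in $E(A)$ span $W$, so

$$\|Qv\|^2\le C\sum_{\pi\in E(A)}(\pi v)^2.\tag{4}$$

Fix a unit vector $a\in K\cap W$. Choose $y^a\in Y$ with $Ay^a\le a$ and with as few tight rows as possible, and let $Z$ be the set of tight rows. Not all rows are tight, since $a$ is not in the range of $A$. Also $A_Z$ is balanced, since otherwise (LP2) would supply a direction that makes $Z$ smaller. Let $S_Z$ be the map given by induction for $A_Z$, and define on $W$

$$T_a(b)=\langle a,b\rangle y^a+S_Z\big((b-\langle a,b\rangle a)_Z\big).$$

The argument of $S_Z$ equals $b_Z-\langle a,b\rangle A_Zy^a$. If $b\in K$, this lies in $K(A_Z)$, so the rows in $Z$ of $AT_a(b)\le b$ hold. The other rows are strict at $b=a$, and therefore hold on an open cone about $a$.

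Finitely many of these cones cover $(K\cap W)\setminus\{0\}$. Call the corresponding maps $T_j$. Choose nonnegative $C^\infty$ functions $\chi_j$ on $W\setminus\{0\}$ that are homogeneous of degree zero, are supported in these cones, and sum to one on $(K\cap W)\setminus\{0\}$. With $A^+$ the pseudoinverse, put

$$T=\sum_j\chi_jT_j,\qquad T(0)=0,\qquad S(b)=A^+b+T(Qb).$$

*Proof of (a) and (3).* The $k$-th derivatives of $\chi_j$ are $O(\|b\|^{-k})$, and $T_j$ is Lipschitz with $T_j(0)=0$. Hence $T$ is Lipschitz. The algebraic properties in (a) follow from the construction.

If $b\in\operatorname{int}K$, then $Qb\ne0$ and $b_Z\in\operatorname{int}K(A_Z)$. The argument of $S_Z$ in $T_j(Qb)$ differs from $b_Z$ by an element of the range of $A_Z$, so it is also interior. Thus $S$ is smooth at $b$.

In its second derivative, the terms in which $\chi_j$ is differentiated are $O(\|Qv\|^2/\|Qb\|)$. They satisfy (3), by (4) and $\pi b\le\|Qb\|$. The remaining terms satisfy (3) by induction. Indeed, $\Pi(A_Z)$, padded with zeros, is a face of $\Pi(A)$, and its elements annihilate the range of $A_Z$.

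*Proof of (c).* Use the chain rule, (3), and Lemma 2 with $p=\pi B$.

*Proof of (b).* The term $A^+B$ is linear in $B$, so we may assume that $B$ has values in $K\cap W$ and consider $T\circ B$. If $B(u)\ne0$, apply (1) and induction. The factors $\|T_j(B(u))\|\,\|\nabla\chi_j(B(u))\|$ are bounded independently of $B$ and $u$.

Suppose $B(u)=0$, and let $B-N$ have Lipschitz constant $\delta$ near $u$, where we may take $N$ with values in $W$. For $\pi\in E(A)$ and small $v$,

$$0\le\pi B(u\pm v)\le\pm\pi Nv+\delta\|v\|.$$

By (4), $\|N\|\le C\delta$. Hence $B$ and $T\circ B$ have Lipschitz constants at most $C\delta$ near $u$.

*Proof of (d).* Apply (c) to $B+\varepsilon e$ and let $\varepsilon\downarrow0$. This shows that $S\circ B$ is $C^{1,1}$. It also shows:

$$\text{if }B'(0)=0\text{ and }\|B''\|\le H\text{ a.e. near }0,\text{ then }\|(S\circ B)''\|\le CH\text{ a.e. near }0.\tag{5}$$

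For the oscillation bound we may again take $B$ in $K\cap W$, and we may take $t=0$. If $B(0)\ne0$, use (1) and induction as before.

Suppose $B(0)=0$. Each $\pi B$ with $\pi\in E(A)$ has a minimum at $0$, so $B'(0)=0$ by (4). Given $\delta>\operatorname{osc}_2(B;0)$, choose $v\in W$ with $\|B''-v\|\le\delta$ a.e. near $0$. If $\|v\|\le2\delta$, then (5) gives $\operatorname{osc}_2(T\circ B;0)\le C\delta$.

If $\|v\|>2\delta$, put $q(t)=2B(t)/t^2$ for $t\ne0$. Integrating the bound on $B''-v$ gives, a.e. near $0$,

$$\|q-v\|\le\delta,\qquad\|tq'\|\le4\delta,\qquad\|t^2q''\|\le16\delta.$$

By homogeneity $\chi_j(B)=\chi_j(q)$. Therefore $k_j=\chi_j(B)-\chi_j(v)$ satisfies

$$|k_j|+|tk_j'|+|t^2k_j''|\le C\delta/\|v\|.$$

Put $f_j=T_j\circ B$. Since $T_j$ is Lipschitz and (5) holds for $S_Z$,

$$\|f_j\|\le C\|v\|t^2,\qquad\|f_j'\|\le C\|v\||t|,\qquad\|f_j''\|\le C\|v\|.$$

Hence the $C^{1,1}$ function $T\circ B-\sum\chi_j(v)f_j=\sum k_jf_j$ has second derivative of norm at most $C\delta$ a.e. near $0$. By induction, $\operatorname{osc}_2(f_j;0)\le C\delta$. So again $\operatorname{osc}_2(T\circ B;0)\le C\delta$. All the constants depend only on $A$ and the construction. ///

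**Corollary 1.1:** Let $A$ be any matrix. If $b$ is $C^2$ on $R$ and $Ay\le b(t)$ is consistent for every $t$, then it has a $C^2$ solution $y(t)$.

**Proof:** Take $J,z$ from (LP2), and take $S$ for $A_J$. By (d), $S(b_J(t))$ is $C^2$. Add $\lambda(t)z$ with $\lambda$ smooth and sufficiently large. ///

## II. Existence Theory

### A. The Correction Map

Assume throughout section II that the constraints are stable. Let $J$ be any set of rows for which $A=G_J$ is balanced. Take $K,S,c$ as in Theorem 1, let $\Lambda$ be a Lipschitz constant for $S$, and let $P$ be the orthogonal projection on $\ker A$. Put $\bar e=e-AS(e)$. Then $S(\bar e)=0$, and $\operatorname{int}K$ contains the open unit ball about $\bar e$.

Choose $\eta>0$ so that each of

$$\Lambda\eta,\qquad3c\eta,\qquad(\|A\|\Lambda+1)\kappa\eta,\qquad2\kappa\eta\|\bar e\|$$

is at most $1/2$. Choose $\rho>0$ so that (2) and $\|\nabla r\|\le\eta$ hold for $\|x\|\le2\rho$. For $\|u\|<\rho/2$ and $\varepsilon\ge0$, consider

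$$x=Pu+S(r_J(x)+\varepsilon\bar e).\tag{6}$$

Since $S(\varepsilon\bar e)=0$, the right side maps the ball $\|x\|\le\rho$ into itself, with Lipschitz constant at most $1/2$. Call its fixed point $X_\varepsilon(u)$. Then $X_\varepsilon(0)=0$, the map $X_\varepsilon$ has Lipschitz constant at most $2$, and $X_\varepsilon\to X_0$ uniformly as $\varepsilon\downarrow0$.

By Theorem 1(a), the right side of (6) at $x=u$ equals $u+S(\varepsilon\bar e-g_J(u))$. Consequently, for every $\varepsilon\ge0$,

$$\|X_\varepsilon(u)-u\|\le2\Lambda\|g_J(u)\|.\tag{7}$$

Call $u$ *admissible* if $\|u\|<\rho/2$ and the constraints outside $J$ hold on the closed ball about $u$ of radius $2\Lambda\|g_J(u)\|$.

The rule $S$ solves only consistent systems. Stability supplies the required consistency at the fixed point.

**Lemma 3:** If $u$ is admissible, then $X_0(u)\in F$ and $r_J(X_0(u))\in K$. For $\varepsilon>0$, $r_J(X_\varepsilon(u))+\varepsilon\bar e\in\operatorname{int}K$, and $X_\varepsilon$ is $C^2$ near $u$ if $g$ is $C^2$.

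**Proof:** Put $x=X_\varepsilon(u)$ and $\theta=\theta(x)$. Let $x'$ be a point of $F$ nearest to $x$, so that $\|x'\|\le2\rho$. Since $Ax'\le r_J(x')$, we have $r_J(x')\in K$. By (2),

$$\|r_J(x)-r_J(x')\|\le\eta\kappa\theta.$$

Now $g_J(x)=AS(r_J(x)+\varepsilon\bar e)-r_J(x)$. If $x$ is replaced by $x'$ on the right, the result is at most $\varepsilon\bar e$. Hence

$$g_J(x)\le\varepsilon\bar e+(\|A\|\Lambda+1)\eta\kappa\theta e\le\varepsilon\bar e+\tfrac12\theta e.$$

The other constraints hold at $x$ by (7). Therefore $\theta\le2\varepsilon\|\bar e\|$, which settles the case $\varepsilon=0$.

If $\varepsilon>0$, we obtain $\|r_J(x)-r_J(x')\|\le\varepsilon/2$. So $r_J(x)+\varepsilon\bar e$ is the sum of $r_J(x')\in K$ and a point of $\operatorname{int}K$. The map $S$ is smooth at this sum, and the implicit function theorem applies to (6). ///

### B. Kuhn-Tucker Arcs

**Theorem 2:** Let the constraints be stable and $C^2$, and let $d,w\in R^n$. There is a $C^2$ arc $x:[0,1]\to F$ with $x(0)=0$, $x'(0)=d$ and $x''(0)=w$ if and only if

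$$Gd\le0,\qquad G_iw+\nabla^2g_i(0)[d,d]\le0\ \text{ whenever }G_id=0.\tag{8}$$

For every $d\in L$, some $w$ satisfies (8).

**Proof:** Necessity is Taylor's formula. For the last assertion, note that $\theta(td)=O(t^2)$. By (2) there are feasible points $td+\frac12t^2w(t)$ with $w(t)$ bounded, and any cluster point of $w(t)$ as $t\downarrow0$ satisfies (8). It remains to prove sufficiency.

*An admissible curve.* Let $\gamma_0(t)=td+\frac12t^2w$. Let $Z$ be the set of $i$ for which the first two derivatives of $g_i\circ\gamma_0$ vanish at $0$. By (8), there is a $\delta>0$ with $g_i(\gamma_0(t))\le-\delta t^2$ for $i\notin Z$ and small $t\ge0$.

Apply (LP2) to $G_Z$ to obtain $Z=J\cup I$ and $z$, and use this $J$ in section II.A. Define $p$ by

$$p(0)=p'(0)=0,\qquad p''=\sum_{i\in Z}|(g_i\circ\gamma_0)''|.$$

Then $p$ is $C^2$, $p(t)=o(t^2)$, and $\|g_Z(\gamma_0(t))\|\le p(t)$. Let $c_0$ be a Lipschitz constant for $g$ near $0$, and put

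$$M=2+4\Lambda c_0,\qquad\gamma=\gamma_0+Mpz.$$

For $i\in Z$, as $t\downarrow0$,

$$g_i(\gamma)=g_i(\gamma_0)+Mp\,(G_iz+o(1)).$$

Thus, for small $t$, $\|g_J(\gamma)\|\le2p$, and $g_i(\gamma)\le-4\Lambda c_0p$ for $i\in I$. The constraints in $I$ therefore hold on the ball of radius $4\Lambda p$ about $\gamma$. So do those outside $Z$, since $p=o(t^2)$. Hence $\gamma(t)$ is admissible for small $t\ge0$.

Compose $\gamma$ with a smooth nondecreasing function that equals $t$ near $0$ and is eventually a small constant. We may then assume that $\gamma$ is admissible on $[0,\infty)$ and eventually constant.

*A bound on second derivatives.* For $\varepsilon>0$, the curves

$$x_\varepsilon=X_\varepsilon\circ\gamma,\qquad B_\varepsilon=r_J\circ x_\varepsilon+\varepsilon\bar e$$

are $C^2$ and eventually constant, and $B_\varepsilon$ lies in $\operatorname{int}K$. Since $\nabla r(0)=0$, we have $B_\varepsilon'(0)=0$. So the even extension of $B_\varepsilon$ is $C^2$ on $R$.

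We have $x_\varepsilon=P\gamma+S\circ B_\varepsilon$ and $\|B_\varepsilon''\|\le\eta\|x_\varepsilon''\|+C$. Theorem 1(c), with $\ell\to\infty$, gives

$$\sup\|x_\varepsilon''\|\le C+c\eta\sup\|x_\varepsilon''\|.$$

The supremum is finite and $c\eta\le1/2$, so it is bounded independently of $\varepsilon$. Consequently the feasible arc $x=X_0\circ\gamma$ has a Lipschitz derivative.

*Continuity of the second derivative.* Let $B$ be the even extension of $r_J\circ x$. It is a $C^{1,1}$ curve in $K$, and $x=P\gamma+S\circ B$ on $[0,\infty)$. For $t>0$, Theorem 1(d) and (1) give

$$\operatorname{osc}_2(x;t)\le c\operatorname{osc}_2(B;t)\le c\eta\operatorname{osc}_2(x;t).$$

Hence $x$ is $C^2$ on $(0,\infty)$. Moreover,

$$B''=\nabla r_J(x)x''+\nabla^2r_J(x)[x',x']$$

has a limit as $t\downarrow0$, because $x''$ is bounded and $\nabla r(0)=0$. So $B$ is $C^2$ on $R$. By Theorem 1(d), $x$ is $C^2$ on $[0,\infty)$. Finally, (7) gives $x-\gamma_0=o(t^2)$, so $x$ has the required derivatives at $0$. ///

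For analytic constraints a different argument gives more. We use Artin's theorem [5]: a formal power series solution of real analytic equations, without constant term, agrees to any prescribed order with a convergent solution.

**Theorem 2A:** If the constraints are stable and real analytic, and (8) holds, then there is an analytic feasible arc on some interval $[0,\delta]$ with $x(0)=0$, $x'(0)=d$ and $x''(0)=w$.

**Proof:** Start with $\gamma_2=td+\frac12t^2w$. Suppose that $\gamma_k$ is a polynomial with $\theta(\gamma_k(t))=O(t^{k+1})$ as $t\downarrow0$. By (2) there are feasible points $\gamma_k(t)+t^{k+1}v(t)$ with $v(t)$ bounded. Let $v$ be a cluster point of $v(t)$, and put $\gamma_{k+1}=\gamma_k+t^{k+1}v$.

Along a sequence, $\theta(\gamma_{k+1}(t))=o(t^{k+1})$. So no $g_i\circ\gamma_{k+1}$ has a positive leading term of order at most $k+1$, and $\theta(\gamma_{k+1}(t))=O(t^{k+2})$.

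The $\gamma_k$ thus define a formal series $\hat x$ for which each $g_i(\hat x)$ is zero or has a negative leading coefficient. Apply Artin's theorem to the equations of the first kind, to an order that is at least two and preserves the leading terms of the others. ///

### C. The Linearized Cone

Call $\varphi$ an *inner chart* if it is a $C^1$ map from a neighborhood of $0$ in $R^n$ into $R^n$ such that

$$\varphi(0)=0,\qquad\nabla\varphi(0)=\mathrm{id},\qquad\varphi(d)\in F\ \text{ for all small }d\in L.$$

An inner chart is a local diffeomorphism. Its arcs $t\mapsto\varphi(td)$ verify the Kuhn-Tucker qualification in all directions at once.

**Theorem 3:** Let the constraints be stable.

(a) If $g$ is $C^1$, there is an inner chart.

(b) If $g$ is $C^2$, there is an inner chart of class $C^{1,\alpha}$, where $\alpha=(\sqrt5-1)/2$.

(c) If $\Pi(G)$ is simplicial and $g$ is $C^k$, $2\le k\le\infty$, there is an inner chart of class $C^k$.

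**Proof:** Take $J,I,z$ from (LP2) applied to $G$, and let $U=\ker G_J$ be the span of $L$. For $u\in U$ we have $g_J(u)=-r_J(u)$. If $u$ is small, it follows that $g_i(x)\le G_iu+C\|r(u)\|$ on the ball in the definition of admissibility.

Hence there are $\rho_1>0$ and a continuous nondecreasing function $\mu$, with $\mu(0)=0$, such that every point in the closure of

$$\Omega=\{u\in U:\ \|u\|<\rho_1,\ \ G_iu<-\mu(\|u\|)\|u\|\text{ for }i\in I\}$$

is admissible. If $g$ is $C^2$, we take $\mu(s)=C_1s$.

In (a) and (b), derivatives are taken along $U$. By (6), wherever the derivative exists,

$$\|\nabla X_\varepsilon(u)-\mathrm{id}\|\le2\Lambda\|\nabla r(X_\varepsilon(u))\|.\tag{9}$$

It is enough in these two parts to construct $\varphi$ on the intersection $L_0$ of $L$ with a small closed ball, with a continuous or Hölder derivative up to the boundary. Since $L_0$ is convex, Whitney's extension theorem ([25], and [23, Chapter VI] for the Hölder case) extends such a map to $U$ in the same class. We then put $\varphi(u+y)=\varphi(u)+y$ for $y\perp U$.

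(a) By Lemma 3, Theorem 1(b) and (1), at each $u\in\Omega$

$$\operatorname{osc}(X_0;u)\le c\operatorname{osc}(r_J\circ X_0;u)\le c\eta\operatorname{osc}(X_0;u).$$

So $X_0$ is $C^1$ on $\Omega$. Put

$$p(s)=s^2+\int_0^{4s}\mu,\qquad\psi(d)=d+p(\|d\|)z.$$

Then $\psi$ is $C^1$ with $\nabla\psi(0)=\mathrm{id}$, and $p(s)>2s\mu(2s)$ for $s>0$. For small nonzero $d\in L$ we have $\|\psi(d)\|\le2\|d\|$ and $G_I\psi(d)\le-p(\|d\|)e$, so $\psi(d)\in\Omega$. By (7) and (9), $\varphi=X_0\circ\psi$ is $C^1$ on $L_0$ with derivative $\mathrm{id}$ at $0$.

(b) For nonzero $u\in\Omega$, let

$$\ell(u)=\tfrac12\min\{\|u\|,\operatorname{dist}(u,U\setminus\Omega)\}.$$

We claim that, uniformly in $\varepsilon>0$,

$$\|\nabla^2X_\varepsilon(u)\|\le C\|u\|/\ell(u).\tag{10}$$

Let $N$ be the supremum of $(\ell(u)/\|u\|)\,\|\nabla^2X_\varepsilon(u)[v,v]\|$ over such $u$ and unit vectors $v\in U$. It is finite by Lemma 3, since $\Omega$ has compact closure. For $|t|\le\ell(u)$, the point $u'=u+tv$ lies in $\Omega$ and satisfies $\|u'\|/\ell(u')\le3\|u\|/\ell(u)$. Thus $B(t)=r_J(X_\varepsilon(u+tv))+\varepsilon\bar e$ satisfies

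$$\|B'(0)\|\le C\|u\|,\qquad\|B''(t)\|\le C+3\eta N\|u\|/\ell(u).$$

Theorem 1(c) and (6) give $N\le C+3c\eta N$. This proves (10).

Now put

$$\psi(d)=d+\|d\|^{1+\alpha}z.$$

For small nonzero $d\in L$ we have $G_I\psi(d)\le-\|d\|^{1+\alpha}e$. Since $\alpha<1$, it follows that $\psi(d)\in\Omega$ and $\ell(\psi(d))\ge\|d\|^{1+\alpha}/C$. By (9) and (10), the matrix $D(d)=\nabla X_\varepsilon(\psi(d))-\mathrm{id}$ satisfies $D(0)=0$ and

$$\|D(d)\|\le C\|d\|,\qquad\|\nabla D(d)\|\le C\|d\|^{-\alpha}\qquad(d\in L_0,\ d\ne0).$$

Take distinct $d,d'\in L_0$ with $\|d'\|\le\|d\|$, and put $s=\|d-d'\|$. If $s\ge\|d\|^{1+\alpha}$, the first bound gives

$$\|D(d)-D(d')\|\le C\|d\|\le Cs^{1/(1+\alpha)}.$$

Otherwise the segment from $d$ to $d'$ stays at distance at least $\|d\|/2$ from $0$, and the second bound gives

$$\|D(d)-D(d')\|\le Cs\|d\|^{-\alpha}\le Cs^{1/(1+\alpha)}.$$

Our choice of $\alpha$ makes $1/(1+\alpha)=\alpha$. Since $\psi$ is also $C^{1,\alpha}$, the maps $X_\varepsilon\circ\psi$ are bounded in $C^{1,\alpha}(L_0)$. Each has derivative $\mathrm{id}$ at $0$. By the Arzelà-Ascoli theorem, their limit $\varphi=X_0\circ\psi$ is $C^{1,\alpha}$ with the same derivative at $0$. It has feasible values by Lemma 3.

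(c) Let $\pi^1,\dots,\pi^q$ be independent generators of $\Pi(A)$, where $A=G_J$. Choose vectors $a^j$ with $\pi^ia^j=\delta_{ij}$. By (LP1), there are $y^j\in(\ker A)^\perp$ with $Ay^j\le a^j$. The vector $b-\sum(\pi^jb)a^j$ is annihilated by every $\pi^i$, so it lies in the range of $A$. Therefore the linear map

$$S(b)=A^+\Big(b-\sum_j(\pi^jb)a^j\Big)+\sum_j(\pi^jb)y^j$$

has property (a) of Theorem 1, and it has the other properties trivially. With this $S$, the implicit function theorem shows that $X_0$ is $C^k$ near $0$ in $R^n$, with $\nabla X_0(0)=P$. The point $d+4C_1\|d\|^2z$ is admissible for small $d\in L$. Take

$$\varphi(d)=X_0(d+4C_1\|d\|^2z)+d-Pd.\quad ///$$

**Remark 2:** When $J$ is empty, the arcs in (c) are parabolas of the kind used in [18]. In (b) the rays are bent further than a parabola. This costs smoothness in $\psi$, but it moves the rays away from the boundary of $\Omega$, where the estimate (10) deteriorates. The equation $\alpha(1+\alpha)=1$ balances the two effects.

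## III. Sharpness

### A. The Linearized Cone

In the variables $(s,p,q,w,y)$, consider

$$-s\le0,\qquad\pm p\pm q-w\le0,\qquad\pm sp-y\le0,\qquad y-sw\pm sq\le0.\tag{11}$$

All choices of sign are included, so there are nine constraints. They say that $s\ge0$, $|p|+|q|\le w$, and $s|p|\le y\le s(w-|q|)$.

**Theorem 4:** The constraints (11) are stable at $0$, and they have no inner chart of class $C^{1,\beta}$ with $\beta>(\sqrt5-1)/2$.

**Proof:** Here $L=\{s\ge0,\ |p|+|q|\le w,\ y=0\}$. The cone $\Pi(G)$ is generated by the vectors that add one lower bound on $y$ to one upper bound. For such a vector, $\pi g=sh$ with $h=\pm p\pm q-w$. Since $-s\le\theta$ and $h\le\theta$, we have $sh\le(|s|+|h|)\theta$. Lemma 1 gives stability.

Let $\varphi$ be an inner chart of class $C^{1,\beta}$, $0<\beta\le1$. Let $C_2>0$ be a Hölder constant for $\nabla\varphi$ near $0$. For small $t>0$ put $\ell=40C_2t^{1+\beta}$, and consider the four points of $L$

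$$d^{1,2}=(t,\pm\ell,0,\ell,0),\qquad d^{3,4}=(t,0,\pm\ell,\ell,0).$$

For small $t$ we have $\ell\le t$, and

$$\|\varphi(d^k)-d^k\|\le C_2(2t)^{1+\beta}\le\ell/10.$$

Let $y_k$ be the last coordinate of $\varphi(d^k)$. Feasibility gives

$$y_1,y_2\ge(0.9t)(0.9\ell),\qquad y_3,y_4\le(1.1t)(0.2\ell).$$

Hence $y_1+y_2-y_3-y_4\ge t\ell$.

The two pairs have the same midpoint, at distance $\ell$ from each point. Taylor's formula about that midpoint bounds the same expression by $4C_2\ell^{1+\beta}$. Thus $t\le Ct^{\beta(1+\beta)}$ for all small $t$, which forces $\beta(1+\beta)\le1$. ///

### B. Kuhn-Tucker Arcs

The obstruction to smoother arcs is that a consistent linear system with a quadratic right hand side need not have a quadratic solution. For example, consider

$$\max\{0,(\tau-1)^2-2\}\le y\le\min\{2\tau^2,(\tau-1)^2\}.\tag{12}$$

The differences between upper and lower bounds are $2\tau^2$, $(\tau-1)^2$, $(\tau+1)^2$ and $2$. So (12) is consistent for every real $\tau$. A solution of degree at most two would have double zeros at $0$ and $1$. It would then vanish identically, and violate the lower bound for large $\tau$.

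The appendix shows that such a right hand side exists for every balanced $A$ with $\Pi(A)$ not simplicial.

**Theorem 5:** Let $G$ be a matrix for which $\Pi(G)$ is not simplicial. Let $\omega\ge0$ be nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$. There are stable $C^\infty$ constraints with $g(0)=0$ and $\nabla g(0)=G$ for which no $C^2$ arc $x:[0,1]\to F$ satisfies, for any constant $C$,

$$x(0)=0,\qquad x'(0)\ne0,\qquad\|x''(t)-x''(t')\|\le C\omega(|t-t'|)\ \text{ for all }t,t'.\tag{13}$$

**Proof:** Take $J,I$ from (LP2). Put $A=G_J$ and let $P$ be the orthogonal projection on $\ker A$. By the appendix, there is a polynomial curve $b$ in $K(A)$, of degree at most two, such that $Ay\le b(\tau)$ has no polynomial solution of degree at most two.

Let $\chi\ge0$ be a $C^\infty$ function supported in $(3/4,5/4)$ and equal to one on $[7/8,9/8]$. For numbers $\varepsilon_j\in(0,1]$ to be chosen, put

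$$b^*(s)=\sum_{j\ge1}2^{-j^2}\chi(2^js)\,\varepsilon_j^2\,b\Big(\frac{s-2^{-j}}{\varepsilon_j}\Big),$$

$$g_J(x)=Ax-b^*(\|Px\|),\qquad g_I(x)=G_Ix.$$

As a function of $x$, the $j$-th term vanishes near $0$, and its $k$-th derivatives are $O(2^{jk-j^2})$ uniformly in $\varepsilon_j$. So $g$ is $C^\infty$, $g(0)=0$ and $\nabla g(0)=G$. Since $b^*$ has values in $K(A)$, we have $\pi g\le0$ everywhere for each $\pi\in\Pi(G)$. Lemma 1 gives stability.

For a $C^2$ arc $x:[0,1]\to R^n$, write $h(t)=\|Px(t)\|$. Say that $x$ has *type $j$* if

- $\|x'\|\le j$, $\|x''\|\le j$, and $\|x''(t)-x''(t')\|\le j\omega(|t-t'|)$, and
- some $t_0\in[4^{-j},1/2]$ has $h(t_0)=2^{-j}$ and $h'(t_0)\ge1/j$.

Fix $j$. We claim that, if $\varepsilon$ is small enough, no arc of type $j$ satisfies

$$Ax(t)\le2^{-j^2}\varepsilon^2\,b\Big(\frac{h(t)-2^{-j}}{\varepsilon}\Big)\quad\text{whenever }|h(t)-2^{-j}|\le2^{-j-3}.\tag{14}$$

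Suppose that there are such arcs for a sequence $\varepsilon\to0$. Passing to a subsequence, assume $h'(t_0)\to\lambda>0$. Then $(h(t_0+\varepsilon\tau)-2^{-j})/\varepsilon\to\lambda\tau$ uniformly on bounded sets of $\tau$. By (14), the functions

$$V_\varepsilon(\tau)=\varepsilon^{-2}Ax(t_0+\varepsilon\tau)$$

are bounded above on such sets. They are also bounded below, because $\pi V_\varepsilon=0$ for a strictly positive $\pi$.

Each $V_\varepsilon$ differs from its quadratic Taylor polynomial at $0$ by at most $\|A\|\,j\,\omega(\varepsilon|\tau|)\tau^2$. Hence a subsequence converges to a polynomial $V$ of degree at most two, with values in the range of $A$, such that $V(\tau)\le2^{-j^2}b(\lambda\tau)$ for all $\tau$. Then $2^{j^2}A^+V(\tau/\lambda)$ is a polynomial solution of the excluded kind. This proves the claim. Choose $\varepsilon_j$ accordingly.

Now let a feasible arc satisfy (13). Its initial velocity $d$ lies in $L$, so $Pd=d$ and $h'(t)\to\|d\|>0$ as $t\downarrow0$. The arc therefore has type $j$ for all large $j$. Feasibility gives (14) with $\varepsilon=\varepsilon_j$, a contradiction. ///

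For the four constraints with $Gx=(x_2,x_2,-x_2,-x_2)$ in $R^2$, example (12) can be used in place of the appendix. The choice $\omega(t)=1/(1+|\log t|)$ on $(0,1]$ excludes all Hölder continuous second derivatives at once.

**Corollary 5.1:** Let $G$ be a matrix with $L\ne\{0\}$, and consider all stable $C^\infty$ systems $g(x)\le0$ with $g(0)=0$ and $\nabla g(0)=G$. The following are equivalent:

(a) $\Pi(G)$ is simplicial;

(b) every such system has a $C^\infty$ inner chart;

(c) every such system has a $C^3$ feasible arc leaving $0$ with nonzero velocity.

**Proof:** Theorem 3(c) shows that (a) implies (b). Restricting a chart to a ray shows that (b) implies (c). Theorem 5, with $\omega(t)=t$, shows that (c) implies (a). ///

## IV. Concluding Remarks

Several of our tools have precedents. Combining Glaeser's inequality with an induction that simplifies the problem locally recalls the Fefferman-Phong decomposition into squares [11]. Placing rescaled polynomial obstructions at a sequence of points is a device used for sums of squares by Bony, Broglia, Colombini and Pernazza [9]. For one unknown, the $C^{1,1}$ version of Corollary 1.1 follows from Ilmanen's insertion lemma [15]. Fefferman, Israel and Luli [10] give general finiteness criteria for smooth selections from convex sets.

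In Boltyanskii's terminology [8], Theorem 3 says that $L$ is a smooth tent of $F$. Stable $C^2$ constraints define sets that locally have positive reach, and Lytchak [17] describes such sets near points where the tangent cone has the dimension of the set. The example in Theorem 4 falls outside that case: its cone has dimension four and its feasible set has dimension five.

The systems in Theorem 5 satisfy $\pi g\le0$ for every abnormal multiplier, so they are pseudonormal in the sense of [7]. Strengthening stability to pseudonormality or quasinormality therefore does not improve Theorem 2.

Polyhedral set constraints are covered by our results, but Theorem 2 does not extend to an arbitrary closed convex set constraint. Let $k(u)=\frac14u^2\sin\log|u|$, with $k(0)=0$. The set $\{(u,y,s):s\ge u^2+|y-k(u)|\}$ is convex, and on it the constraint $s\le u^2$ has an error bound. The feasible set is the curve $(u,k(u),u^2)$, which contains no $C^2$ arc leaving $0$ with nonzero velocity.

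Finally, Theorems 3 and 4 determine the best exponent for inner charts over all stable $C^2$ systems. We have not determined the best exponent for each individual Jacobian with $\Pi(G)$ not simplicial.

## APPENDIX

We use the following theorem of Aubrun, Lami, Palazuelos and Plávala [6]. Let $K_1\subset E_1$ and $K_2\subset E_2$ be closed convex pointed cones with nonempty interior in finite dimensional real spaces. If neither is simplicial, then there is a tensor in $E_1\otimes E_2$ that is nonnegative on every product of functionals from the two dual cones, but is not a sum of products $k_1\otimes k_2$ with $k_i\in K_i$.

**Lemma:** Let $A$ be balanced, with $\Pi(A)$ not simplicial. There is a polynomial $b:R\to K(A)$ of degree at most two such that no polynomial $y$ of degree at most two satisfies $Ay(\tau)\le b(\tau)$ for all $\tau$.

**Proof:** Take $W$ and $Q$ as in the proof of Theorem 1. Let $E_1=W$ and $K_1=K(A)\cap W=QK(A)$. This cone is closed, has nonempty interior in $W$, and is pointed by (4). Its dual is $\Pi(A)$, so it is not simplicial.

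Let $E_2$ be the real polynomials of degree at most two, and let $K_2$ be the nonnegative ones. This is the cone of positive semidefinite $2\times2$ matrices, which is not simplicial.

The tensor supplied by [6] is a polynomial $b$ with values in $W$. Evaluation at a point belongs to the dual of $K_2$, so $\pi b(\tau)\ge0$ for all $\pi\in\Pi(A)$ and all $\tau$. By (LP1), $b(\tau)\in K(A)$.

If a polynomial solution $y$ of degree at most two existed, each component $\sigma_i$ of $\sigma=b-Ay$ would lie in $K_2$. With $u^i$ the unit coordinate vectors,

$$b=Q\sigma=\sum_i(Qu^i)\,\sigma_i,\qquad Qu^i\in K_1.$$

This is a sum of the excluded form. ///

## REFERENCES

1. J. Abadie, "On the Kuhn-Tucker Theorem," in *Nonlinear Programming*, North-Holland, Amsterdam (1967).
2. R. Andreani, C. Echagüe and M. Schuverdt, "Constant-Rank Condition and Second-Order Constraint Qualification," *J. Optim. Theory Appl.* 146, 255-266 (2010).
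3. R. Andreani, G. Haeser, M. Schuverdt and P. Silva, "A Relaxed Constant Positive Linear Dependence Constraint Qualification and Applications," *Math. Programming* 135, 255-273 (2012).
4. K. Arrow, L. Hurwicz and H. Uzawa, "Constraint Qualifications in Maximization Problems," *Naval Res. Logist. Quart.* 8, 175-191 (1961).
5. M. Artin, "On the Solutions of Analytic Equations," *Invent. Math.* 5, 277-291 (1968).
6. G. Aubrun, L. Lami, C. Palazuelos and M. Plávala, "Entangleability of Cones," *Geom. Funct. Anal.* 31, 181-205 (2021).
7. D. Bertsekas and A. Ozdaglar, "Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization," *J. Optim. Theory Appl.* 114, 287-343 (2002).
8. V. Boltyanskii, "The Method of Tents in the Theory of Extremal Problems," *Russian Math. Surveys* 30(3), 1-54 (1975).
9. J.-M. Bony, F. Broglia, F. Colombini and L. Pernazza, "Nonnegative Functions as Squares or Sums of Squares," *J. Funct. Anal.* 232, 137-147 (2006).
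10. C. Fefferman, A. Israel and G. Luli, "Finiteness Principles for Smooth Selection," *Geom. Funct. Anal.* 26, 422-477 (2016).
11. C. Fefferman and D. Phong, "On Positivity of Pseudo-Differential Operators," *Proc. Nat. Acad. Sci. USA* 75, 4673-4674 (1978).
12. H. Gfrerer, "First Order and Second Order Characterizations of Metric Subregularity and Calmness of Constraint Set Mappings," *SIAM J. Optim.* 21, 1439-1474 (2011).
13. G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier* 13, 203-210 (1963).
14. A. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities," *J. Res. Nat. Bur. Standards* 49, 263-265 (1952).
15. T. Ilmanen, "The Level-Set Flow on a Manifold," *Proc. Sympos. Pure Math.* 54, Part 1, 193-204 (1993).
16. H. Kuhn and A. Tucker, "Nonlinear Programming," *Proc. Second Berkeley Symposium*, 481-492 (1951).
17. A. Lytchak, "A Note on Subsets of Positive Reach," *Math. Nachr.* 297 (2024).
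18. T. Magnanti, "A Linear Approximation Approach to Duality in Nonlinear Programming," Working Paper OR 016-73, Operations Research Center, M.I.T. (1973).
19. G. McCormick, "Second Order Conditions for Constrained Minima," *SIAM J. Appl. Math.* 15, 641-652 (1967).
20. L. Minchenko and A. Tarakanov, "On Error Bounds for Quasinormal Programs," *J. Optim. Theory Appl.* 148, 571-579 (2011).
21. A. Mohammadi, B. Mordukhovich and M. Sarabi, "Parabolic Regularity in Geometric Variational Analysis," *Trans. Amer. Math. Soc.* 374, 1711-1763 (2021).
22. S. Robinson, "Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems," *SIAM J. Numer. Anal.* 13, 497-513 (1976).
23. E. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press (1970).
24. A. Tucker, "Dual Systems of Homogeneous Linear Relations," in *Linear Inequalities and Related Systems*, Princeton University Press, 3-18 (1956).
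25. H. Whitney, "Analytic Extensions of Differentiable Functions Defined in Closed Sets," *Trans. Amer. Math. Soc.* 36, 63-89 (1934).
26. S. Zuo, Q. Lin, W. Liu and Y. Xu, "Constraint Qualifications and Regularity Conditions for Nonlinear Constraint Systems," arXiv:2611.00526 (2026).
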